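# The $fW$-mean filtered minimum compliance problem: a short proof of existence of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Density filters serve to make penalized topology optimization problems well posed. For linear elasticity with a positive minimum density, Hägg and Wadbro proved that the minimum compliance problem has a solution under any $fW$-mean filter whose neighborhoods have positive measure. We give a shorter proof of their theorem. The original proof bounds the displacements, extracts a weak limit, and shows that this limit is in equilibrium. We replace these three steps by the expansion of a single nonnegative square. The argument also covers weighted and cascaded filters, as well as upper semicontinuous penalty functions, whenever an admissible design exists.

**Keywords** Topology optimization · Nonlinear filters · Minimum compliance · Existence of solutions

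## 1 Introduction

The material distribution approach to topology optimization, which goes back to Bendsøe and Kikuchi (1988), describes a structure by a density with values in $[0,1]$. Intermediate values are usually penalized, and the penalized problem may have no solution. A common remedy is to let the stiffness depend on a local average of the density (Bruns and Tortorelli 2001). Linear averages blur the boundary of the structure, which has motivated nonlinear alternatives (Sigmund 2007; Svanberg and Svärd 2013). Many of these belong to the class of $fW$-mean filters of Wadbro and Hägg (2015).

Bourdin (2001) proved existence of solutions for the linear filter, and Hägg and Wadbro (2017) did so for $fW$-mean filters. The latter proof has two parts. The first finds a limit design and shows that the filtered designs converge pointwise. The second, which contains all the estimates, finds a weak limit of the displacements and shows that it solves the state equation of the limit design. Akerson et al. (2021), who use a linear filter, also construct and identify such a weak limit. Papadopoulos (2023), who allows nonlinear filters with uniformly Lipschitz output, refers to Bourdin's argument for existence.

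The purpose of this paper is to show that the second part can be dispensed with. We solve the state equation for the limit design and use the solution as a fixed trial field for every design in the minimizing sequence. A limit under the integral sign is then needed only in the density.

The ingredients are not new. The first part of our proof, including the use of $f\circ\rho$ as the weakly convergent variable, follows Hägg and Wadbro (2017). Bounding the compliance from below with a trial field is the principle of minimum potential energy. It underlies the classical semicontinuity argument for stiffnesses that depend linearly on the design (Céa and Malanowski 1970; see Tyburec et al. 2026 for a recent instance). Our choice of trial field also appears in Akerson et al. (2021, proof of Lemma 3.2), as one step in identifying the weak limit of the displacements. What we add is the observation that, for the nonlinearly filtered problem, this comparison alone finishes the proof.

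Section 2 states the problem and proves the theorem of Hägg and Wadbro, which is our Theorem 1. Section 3 treats cascaded filters and discontinuous penalties, and Section 4 gives a summary.

## 2 Existence of solutions for a single $fW$-mean filter

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain. A *design* is a function $\rho\in L^\infty(\Omega)$ with $0\le\rho\le1$ almost everywhere. Let $f:[0,1]\to[f_{\min},f_{\max}]$ be a continuous bijection, so that $f^{-1}$ is continuous as well. Given measurable neighborhoods $\mathcal N_x\subset\Omega$ of positive measure, the filtered design is

$$
F(\rho)(x)=f^{-1}\left(\frac1{|\mathcal N_x|}\int_{\mathcal N_x}f\circ\rho\right)\in[0,1],\qquad x\in\Omega. \tag{1}
$$

For a volume bound $V$, the admissible designs form the set

$$
\mathcal A=\left\{\rho\text{ a design}\ \Big|\ \int_\Omega F(\rho)\le V\right\}. \tag{2}
$$

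*Remark 1* Two conventions are implicit in the original formulation, and we keep them. First, $V\ge0$, so that $\mathcal A$ contains the design $\rho=0$. Second, $F(\rho)$ is measurable, so that the integral in (2) is defined. By Fubini's theorem, this holds whenever the set $\{(x,y)\mid y\in\mathcal N_x\}$ is measurable.

Given $\underline\rho>0$ and a continuous penalty function $P:[0,1]\to[0,1]$, the physical density is

$$
\tilde\rho(\rho)=\underline\rho+(1-\underline\rho)P(F(\rho)). \tag{3}
$$

Its values lie between $\underline\rho$ and $1$. The structure is clamped on a nonempty open part $\Gamma_D$ of $\partial\Omega$. We write $\Gamma_L=\partial\Omega\setminus\overline{\Gamma_D}$ and $\mathcal U=\{u\in H^1(\Omega)^d\mid u|_{\Gamma_D}=0\}$. For $u,v\in\mathcal U$, let

$$
a(\rho;u,v)=\int_\Omega\tilde\rho(\rho)\,E\epsilon(u):\epsilon(v),\qquad
\ell(v)=\int_\Omega b\cdot v+\int_{\Gamma_L}t\cdot v. \tag{4}
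$$

Here $b\in L^2(\Omega)^d$ and $t\in L^2(\Gamma_L)^d$ are the loads, and $\epsilon(u)=(\nabla u+\nabla u^T)/2$. The constant elasticity tensor $E$ is a symmetric positive definite operator on symmetric matrices.

The form $a(\rho;\cdot,\cdot)$ is symmetric and bounded. By Korn's inequality (Oleinik et al. 1992, Chapter I), there is a constant $C>0$, independent of $\rho$, such that $a(\rho;v,v)\ge C\|v\|_{H^1}^2$ for all $v\in\mathcal U$. By the Lax–Milgram theorem, every design therefore has a unique *displacement* $u\in\mathcal U$, defined by

$$
a(\rho;u,v)=\ell(v)\qquad\forall v\in\mathcal U. \tag{5}
$$

Its compliance is $\ell(u)=a(\rho;u,u)\ge0$. We denote by $\mathcal U^*$ the set of displacements of admissible designs.

The proof uses two textbook results. One is the dominated convergence theorem. The other is the sequential Banach–Alaoglu theorem (Brezis 2011, Chapter 3): any sequence in a closed ball of $L^\infty(\Omega)$ has a subsequence $(\tau_m)$ that converges weak\* to some $\tau^*$ in that ball, meaning that $\int_\Omega\tau_m w\to\int_\Omega\tau^* w$ for all $w\in L^1(\Omega)$.

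**Theorem 1** (Hägg and Wadbro 2017) *In the setting above, with $|\mathcal N_x|>0$ for every $x\in\Omega$, some $u^*\in\mathcal U^*$ satisfies*

$$
\ell(u^*)=\inf_{u\in\mathcal U^*}\ell(u). \tag{6}
$$

*Proof* Denote the infimum by $c$, and choose $\rho_m\in\mathcal A$ with displacements $u_m$ such that $\ell(u_m)\to c$.

The map $\rho\mapsto f\circ\rho$ takes the set of designs onto $\{\tau\mid f_{\min}\le\tau\le f_{\max}\text{ a.e.}\}$, which is a closed ball of $L^\infty(\Omega)$. Hence, along a subsequence, $f\circ\rho_m$ converges weak\* to $f\circ\rho^*$ for some design $\rho^*$. Testing with $w=\mathbb 1_{\mathcal N_x}/|\mathcal N_x|$ and applying $f^{-1}$ gives

$$
F(\rho_m)(x)\to F(\rho^*)(x)\qquad\text{for every }x\in\Omega. \tag{7}
$$

Let $u^*$ be the displacement of $\rho^*$. Since $P$ is continuous and the filtered and physical densities are uniformly bounded, (7) and dominated convergence yield

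$$
\int_\Omega F(\rho^*)=\lim_{m\to\infty}\int_\Omega F(\rho_m)\le V,\qquad
a(\rho_m;u^*,u^*)\to a(\rho^*;u^*,u^*)=\ell(u^*). \tag{8}
$$

In particular, $u^*\in\mathcal U^*$. By the symmetry of $a$, equation (5) for $u_m$, and (8),

$$
0\le a(\rho_m;u_m-u^*,u_m-u^*)=\ell(u_m)-2\ell(u^*)+a(\rho_m;u^*,u^*)\;\longrightarrow\;c-\ell(u^*). \tag{9}
$$

Thus $\ell(u^*)\le c$, which proves (6). □

*Remark 2* The original proof needs an a priori bound on $(u_m)$, a second extraction of a subsequence, a splitting of the state equation, weak convergence of the strains, and a componentwise Cauchy–Schwarz estimate (Hägg and Wadbro 2017, expressions (12) and (16)–(18)). None of these is used above. The original hypotheses that $f$ and $P$ are smooth and that $P$ is invertible are not needed either.

*Remark 3* Because $\ell(u^*)=c$, the limit in (9) is zero. Coercivity then shows that $u_m\to u^*$ strongly in $H^1(\Omega)^d$ along the chosen subsequence. The original proof establishes weak convergence.

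*Remark 4* Elasticity tensors are symmetric, but the theorem also holds for a nonsymmetric positive definite $E$. In that case, replace (9) by the standard perturbation estimate for $e_m=u_m-u^*$. The state equations for $u_m$ and $u^*$ give

$$
\begin{aligned}
C\|e_m\|_{H^1}^2\le a(\rho_m;e_m,e_m)&=a(\rho^*;u^*,e_m)-a(\rho_m;u^*,e_m)\\
&\le\big\|\big(\tilde\rho(\rho^*)-\tilde\rho(\rho_m)\big)E\epsilon(u^*)\big\|_{L^2}\,\|e_m\|_{H^1}.
\end{aligned}
$$

The $L^2$ norm tends to zero by (7) and dominated convergence. Hence $u_m\to u^*$ in $H^1(\Omega)^d$, and $\ell(u^*)=c$.

## 3 Cascaded filters and discontinuous penalties

Hägg and Wadbro (2017, Remarks 3, 4, and 6) point out that their reasoning extends to other outer functions than $f^{-1}$, to nonuniform weights, and to cascades. The short proof covers these cases too. It also allows the penalty function to jump, because (9) requires only an upper bound on $a(\rho_m;u^*,u^*)$.

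For $K=1,\dots,N$, let $f_K$ be a continuous bijection of $[0,1]$ onto an interval $I_K$, and let $g_K:I_K\to[0,1]$ be continuous. Let $w_K\ge0$ be measurable on $\Omega\times\Omega$, with $w_K(x,\cdot)\in L^1(\Omega)$ and $\int_\Omega w_K(x,y)\,dy=1$ for every $x\in\Omega$. Define

$$
F^{(K)}(\rho)(x)=g_K\left(\int_\Omega w_K(x,y)f_K(\rho(y))\,dy\right),\qquad
F=F^{(N)}\circ\dots\circ F^{(1)}. \tag{10}
$$

Each $F^{(K)}$ maps designs to designs.

**Theorem 2** *In the setting of Theorem 1, replace filter (1) by filter (10), and let $P:[0,1]\to[0,1]$ be merely upper semicontinuous. If $0<\underline\rho\le1$ and $\mathcal A$ is nonempty, then some $u^*\in\mathcal U^*$ satisfies (6).*

*Proof* Since $P$ is a Borel function, $\tilde\rho(\rho)$ is measurable, and (5) remains uniquely solvable. Choose $c$, $\rho_m$, $u_m$, $\rho^*$, and $u^*$ as before, with $f_1$ in place of $f$. Testing with $w_1(x,\cdot)$ and applying $g_1$ shows that $F^{(1)}(\rho_m)\to F^{(1)}(\rho^*)$ pointwise. Each later filter preserves pointwise convergence, by dominated convergence with the majorant $w_K(x,\cdot)\max|f_K|$. Thus (7) holds, and $\rho^*\in\mathcal A$ follows as in (8).

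Upper semicontinuity of $P$ gives $\limsup_m\tilde\rho(\rho_m)\le\tilde\rho(\rho^*)$ pointwise. Fatou's lemma, applied to the nonnegative functions $(1-\tilde\rho(\rho_m))E\epsilon(u^*):\epsilon(u^*)$, then yields

$$
\limsup_{m\to\infty}a(\rho_m;u^*,u^*)\le a(\rho^*;u^*,u^*)=\ell(u^*).
$$

Taking the upper limit in place of the limit in (9), we obtain $0\le c-\ell(u^*)$. □

*Remark 5* Theorem 2 includes the sharp threshold $P=\mathbb 1_{[1/2,1]}$, with the volume still measured on $F(\rho)$. For this penalty, convergence of the filtered designs does not suffice to pass to the limit in the state equation. To see this, take filter (1), $\underline\rho<1$, and $\ell\ne0$. The constant designs $1/2-1/(2m)$ converge uniformly to the design $1/2$. If $u$ is the displacement of the limit design, then every member of the sequence has the displacement $u/\underline\rho\ne u$.

*Remark 6* Both theorems hold for the heat compliance problem. The proofs are the same, with scalar $u$ and $v$ and with $\nabla u\cdot\nabla v$ in place of $E\epsilon(u):\epsilon(v)$.

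## 4 Concluding summary

Existence of solutions to the $fW$-mean filtered minimum compliance problem requires compactness only of the designs. The filter turns weak\* convergence of $f\circ\rho_m$ into pointwise convergence, and inequality (9) then shows that the limit design is optimal. Strong convergence of the displacements follows from the same inequality.

## References

- Akerson A, Bourdin B, Bhattacharya K (2021) Optimal design of responsive structures. arXiv:2107.08895
- Bendsøe MP, Kikuchi N (1988) Generating optimal topologies in structural design using a homogenization method. *Comput Methods Appl Mech Eng* 71:197–224
- Bourdin B (2001) Filters in topology optimization. *Int J Numer Methods Eng* 50:2143–2158
- Brezis H (2011) Functional analysis, Sobolev spaces and partial differential equations. Springer, New York
- Bruns TE, Tortorelli DA (2001) Topology optimization of non-linear elastic structures and compliant mechanisms. *Comput Methods Appl Mech Eng* 190:3443–3459
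- Céa J, Malanowski K (1970) An example of a max-min problem in partial differential equations. *SIAM J Control* 8:305–316
- Hägg L, Wadbro E (2017) Nonlinear filters in topology optimization: existence of solutions and efficient implementation for minimum compliance problems. *Struct Multidiscip Optim* 55:1017–1028 (published online 2016)
- Oleinik OA, Shamaev AS, Yosifian GA (1992) Mathematical problems in elasticity and homogenization. North-Holland, Amsterdam
- Papadopoulos IPA (2023) Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249
- Sigmund O (2007) Morphology-based black and white filters for topology optimization. *Struct Multidiscip Optim* 33:401–424
- Svanberg K, Svärd H (2013) Density filters for topology optimization based on the Pythagorean means. *Struct Multidiscip Optim* 48:859–875
- Tyburec M, Stingl M, Ma S (2026) Towards realizable free material optimization via energy bound hierarchy. arXiv:2602.23180
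- Wadbro E, Hägg L (2015) On quasi-arithmetic mean based filters and their fast evaluation for large-scale topology optimization. *Struct Multidiscip Optim* 52:879–888
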